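\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\nnz}{nnz}

\title{Independent Samples from Truncated Gaussians in Subquadratic Amortized Time, and Mixing from Typical Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
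\maketitle

\begin{abstract}
We study the cost of drawing many independent samples from a Gaussian truncated to a polytope, the basic task in conjugate inference for probit models. For a Gaussian on the orthant of $\R^N$ with arbitrary mean and covariance, we produce $S$ points whose joint law is within total variation $\epsilon$ of $S$ i.i.d.\ draws in $\Ot(N^{2.843}+SN^{1.686})$ expected real arithmetic operations. No warm start is needed, and the conditioning and $1/\epsilon$ enter only through logarithms. For every fixed $\delta>0$, the cost per draw falls to $\Ot(N^{3/2+\delta})$ once $S$ exceeds a polynomial in $N$ whose degree depends on $\delta$. An independent draw is thus polynomially cheaper than one reading of the covariance matrix. For a Gaussian, exponential or uniform law on a polytope with $m$ constraints in $\R^n$, given an interior ball and a radius bound, the corresponding amortized cost is $\Ot((m+n)n^{1/2+\delta})$.

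The proof has three parts. First, every isotropic logconcave measure satisfies an averaged entropy contraction inequality with polylogarithmic constants, although the unaveraged inequality is false. Second, one trajectory of reflective Hamiltonian Monte Carlo dissipates entropy in proportion to a squared Wasserstein distance. Together these show that, after rounding, a multiscale version of that chain forgets a typical starting point in polylogarithmically many steps. Third, each constraint needs only polylogarithmically many inspections per trajectory in expectation, so the remaining linear algebra can be deferred and shared between chains.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In probit, tobit and related models with $N$ observations, a posterior draw is a linear function of a Gaussian vector and of a vector with density
\begin{equation}\label{eq:orthant}
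p(x)\propto \mathbf 1_{\{x>0\}}\exp\Big(-\tfrac12(x-\mu)\tp\Sigma^{-1}(x-\mu)\Big),\qquad x\in\R^N
\end{equation}
\cite{Dur19,AFDZ23}. This representation is attractive because it yields i.i.d.\ samples. Its bottleneck is \eqref{eq:orthant}. Jiang and Chen \cite{JC24} studied regularized Dikin walks with this application in mind. Observing that an iteration already takes $N^2$ operations, they asked whether \eqref{eq:orthant} can be sampled in fewer than $N^3$.

Monte Carlo inference uses many draws, so the quantity that matters is the cost of each one. We show that this cost can be brought well below the $N^2$ price of a single iteration. In particular, a subcubic budget buys $N^{1.3}$ independent draws.

There are two obstacles. The first is independence. A warm-start bound does not show that a chain forgets the point it starts from, because a point mass is not warm. The usual remedies are to anneal afresh for every draw or to invoke a log-Sobolev inequality, and both lose a power of the dimension. The second obstacle is arithmetic. A reflected trajectory can hit the boundary about $N$ times, each reflection changes the velocity of all $N$ slacks, and different chains hit different facets.

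\subsection{Problem Setup and Notations}

\paragraph{Target distribution} Let $K=\{x\in\R^n: Ax>b\}$, where $A$ has nonzero rows $a_1,\dots,a_m$, and put $N=m+n$. The target $\Pi$ has density
\begin{equation}\label{eq:target}
p(x)\propto\mathbf 1_K(x)e^{-f(x)},\qquad f(x)=\tfrac12x\tp Qx+c\tp x,\qquad Q\succeq0 .
\end{equation}
The case $Q=0$ covers uniform and exponential laws. We call $\Pi$ \emph{rounded} if $\frac13I\preceq\Cov(\Pi)\preceq3I$. The input need not be rounded. We only require the following, after a translation.

\begin{assumption}\label{ass}
We are given $0<r\le R$ and $L\ge1$ with $\ball(0,r)\subseteq K$, $\E_\Pi\|X\|^2\le R^2$ and $R^2\|Q\|+R\|c\|\le L$.
\end{assumption}

\paragraph{Computational model} We count operations on real numbers. Arithmetic, comparisons, square roots, exponential and trigonometric functions and their inverses, and scalar uniform or Gaussian draws have unit cost. We fix $\theta\in[\frac13,1]$ such that $n\times n$ matrices can be multiplied in $O(n^{2+\theta})$ operations. One may take $\theta=0.372$ \cite{ADV25}.

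\paragraph{Gaussian observations} For a standard Brownian motion $B$ independent of $X$, let $Y_s=sX+B_s$. We call $s$ the precision. If $X\sim\rho$, the law of $X$ given $Y_s=y$ is
\[
\rho_{s,y}(dx)\propto\exp\big(y\tp x-\tfrac s2\|x\|^2\big)\rho(dx).
\]
This is stochastic localization \cite{Eld13,KL25}. For the target \eqref{eq:target}, $\Pi_{s,y}$ is the Gaussian $\Normal(M^{-1}(y-c),M^{-1})$ with $M=Q+sI$, truncated to $K$.

\paragraph{Other notation} We write $\KL$ for relative entropy, $\MI$ for mutual information, $W_2$ for the quadratic Wasserstein distance, and $\|v\|_M^2=v\tp Mv$. The letters $C,c_0,c_1,c_2$ denote positive universal constants, and $C$ may change between lines. The parameter $\eta\in(0,\frac12)$ is an internal failure probability, $\ell=\log(2N/\eta)$, and $\Ot$ hides powers of $\ell$. To draw $S$ samples with error $\epsilon$ we take $\eta=(\epsilon r/(NSLR))^C$ with $C$ large.

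\subsection{Multiscale Reflective Hamiltonian Monte Carlo}\label{sec:alg}

Consider the Gaussian $\Normal(z,M^{-1})$ truncated to $K$. Its \emph{reflected flow} \cite{PP14} solves $\dot x=v$, $\dot v=z-x$ inside $K$. On reaching constraint $i$, it replaces $v$ by
\[
v-2\,\frac{a_i\tp v}{a_i\tp M^{-1}a_i}\,M^{-1}a_i .
\]
A \emph{flight} from $x$ draws $v\sim\Normal(0,M^{-1})$, follows this flow for a time uniform on $[0,T_*]$, where $T_*=\pi/\sqrt2$, and returns the final position.

Given precisions $0\le s_0<\dots<s_J$ with $Q+s_0I\succ0$, one step of our chain from $x$ is as follows.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Algorithm 1: one step of multiscale reflective HMC}
\begin{enumerate}[nosep]
\item Choose a scale $j$ uniformly from $\{0,\dots,J\}$.
\item Draw $y\sim\Normal(s_jx,s_jI)$. Put $M=Q+s_jI$ and $z=M^{-1}(y-c)$.
\item If $j<J$, perform one flight from $x$ for $\Normal(z,M^{-1})$ truncated to $K$.
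\item If $j=J$, draw from $\Normal(z,M^{-1})$ until the draw lies in $K$, and move there.
\end{enumerate}}}
\end{center}

Let $\cT_j$ be the kernel at scale $j$ and $\cT$ the average of these kernels. Each $\cT_j$ preserves $\Pi$, because its last stage preserves $\Pi_{s_j,y}$.

\subsection{Main Contributions}

First, we give a sampler for \eqref{eq:target} whose amortized cost per independent draw is $\Ot(Nn^{0.686})$, and $\Ot(Nn^{1/2+\delta})$ for sufficiently many draws (Theorem~\ref{th:main}). The guarantee is on the joint law of all the outputs. For dense inputs, we know of no earlier bound that is polynomially below the input size.

Second, we prove that Algorithm~1 mixes in polylogarithmically many steps from a $\Pi$-typical point when $\Pi$ is rounded (Theorem~\ref{th:mix}). One sample can therefore seed any polynomial number of nearly independent chains.

Third, we prove the information inequality behind this mixing bound for all logconcave measures (Theorem~\ref{th:info}). It plays the role of a log-Sobolev inequality with a polylogarithmic constant.

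\subsection{Paper Organization}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:results} states the results and main lemmas. Section~\ref{sec:ineq} proves the two entropy inequalities, and Section~\ref{sec:proofs} derives the main results from them. Section~\ref{sec:disc} lists limitations. Appendices~\ref{app:cost} and~\ref{app:init} treat the cost of a step and the initialization.

\section{Related Works}\label{sec:related}

\subsection{Sampling over Polytopes}

For truncated Gaussians, the soft-threshold Dikin walk mixes in $\Ot(mn)$ steps from a warm start \cite{JC24}, and each step factors a matrix. For uniform sampling, Gu, Shi, Tian and Yang \cite{GSTY26} obtain one sample from a cold start in $\Ot(m^2n^{\omega-1})$ operations, where $\omega$ is the matrix multiplication exponent. Liu, Peng, Stepin and Tang \cite{LPST26} round a convex body with $\Ot(n^3)$ membership queries. They use reflected kinetic dynamics, whose $L^2$ relaxation was analyzed by Eberle and L\"orler \cite{EL24}. Table~\ref{tab} compares costs per sample.

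\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Method & Target & Setting & Cost per sample\\
\hline
Soft-threshold Dikin walk \cite{JC24} & Gaussian & warm start & $n^{2+\omega}$\\
Barrier proximal sampler \cite{GSTY26} & uniform & cold start & $n^{1+\omega}$\\
Ball walk with lazy checks \cite{MV19} & uniform & rounded, warm start & $n^3$\\
This paper & \eqref{eq:target} & amortized, $S\ge n^{1.16}$ & $n^{1.686}$\\
This paper & \eqref{eq:target} & amortized, $S\ge n^{k(\delta)}$ & $n^{3/2+\delta}$\\
\hline
\end{tabular}
\caption{Arithmetic cost for $m=\Theta(n)$, omitting logarithms. The last two rows include all preprocessing from a cold start.}
\label{tab}
\end{table}

Our implementation builds on several known devices. Exact reflective HMC for truncated Gaussians is due to Pakman and Paninski \cite{PP14}. Tabulating inner products of facet normals is used for billiard walks in \cite{CFTZ21}. Mangoubi and Vishnoi \cite{MV19} postpone the inspection of a constraint according to its slack, and bound the work by anti-concentration. We apply their idea to ballistic motion, for which the number of inspections becomes polylogarithmic. Fast matrix multiplication is used to batch random walk steps in \cite{JLLV21,GSTY26}. Our initialization combines Gaussian cooling \cite{CV18} with repeated rounding, in the spirit of \cite{JLLV21,LPST26}.

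\subsection{Entropy and Localization}

Alternating between $x$ and a Gaussian observation is the proximal sampler of \cite{LST21}. Chen and Eldan \cite{CE22} derive mixing bounds from conservation of entropy along a localization, using covariance bounds for all tilts of the measure. Decay of mutual information along Langevin and proximal samplers is studied in \cite{LMW25} under strong convexity or Sobolev-type assumptions. We need covariance bounds only along typical localization paths. To use them we stop a martingale, as Eldan and Lehec \cite{EL14} do when comparing norms of logconcave and Gaussian vectors.

Entropy and optimal transport are also combined in Lu's analysis of underdamped Langevin dynamics \cite{Lu26}. Our Lemma~\ref{lem:flight} rests on a direct coupling. It needs no regularity of densities or transport maps, so it applies to reflections at a polyhedral boundary.

\section{Main Results}\label{sec:results}

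\subsection{Properties of Logconcave Measures and of the Flow}

We use the following standard results. See \cite{LV07,BGVV14} for (a)--(c), \cite{BGL14} for (d), and \cite{Kla23} for (e).

\begin{fact}\label{fact:lc}
Let $X\sim\nu\propto e^{-g}$ on $\R^n$, with $g$ convex and possibly infinite.
\begin{enumerate}[label=(\alph*),nosep]
\item If $n=1$, the density is at most $\Var(X)^{-1/2}$ and $\Prob(X\ge\E X)\ge1/e$. If also $X\ge0$, then $\Prob(X\le u\,\E X)\le Cu$ for $u>0$.
\item For $k\ge2$, $(\E\|X\|^k)^{1/k}\le Ck(\E\|X\|^2)^{1/2}$. If $\nu$ is isotropic, then $\Prob(\|X\|\ge t)\le e^{-t/C}$ for $t\ge C\sqrt n$ (Paouris).
\item $\E[g(X)-\inf g]\le n$ and $\E\, e^{(g(X)-\inf g)/2}\le2^n$.
\item If $g(x)-\frac12x\tp Qx$ is convex, then $Q\preceq\Cov(\nu)^{-1}$. If this holds with $Q=\lambda I\succ0$, then $\Var_\nu\phi\le\lambda^{-1}\E\|\nabla\phi\|^2$ and $W_2^2(\rho,\nu)\le2\lambda^{-1}\KL(\rho\|\nu)$.
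\item $\Var_\nu\phi\le C\log(2n)\,\|\Cov(\nu)\|\,\E\|\nabla\phi\|^2$.
\end{enumerate}
\end{fact}

The next fact is the usual existence statement and collision formula for a Hamiltonian flow with elastic reflections; see \cite{MPPP76,CFS82}.

\begin{fact}\label{fact:flow}
Let $K$ be bounded and let $\nu$, with density $p_\nu$, be $\Normal(z,M^{-1})$ truncated to $K$. For almost every initial condition, the reflected flow is defined for all times and has finitely many reflections in bounded time, each in the relative interior of a facet. It is time reversible and preserves $\nu\otimes\Normal(0,M^{-1})$. At stationarity, for $\phi\ge0$,
\[
\E\sum_{\text{reflections in }[0,t]}\phi(x,v^+)=t\int_{\partial K}p_\nu(x)\,\E_v\big[(e(x)\tp v)_+\,\phi(x,v)\big]\,d\sigma(x).
\]
Here $v^+$ is the outgoing velocity, $e(x)$ the inward unit normal, $\sigma$ the surface measure, and $v\sim\Normal(0,M^{-1})$.
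\end{fact}

\subsection{Sampling Many Independent Points}

\begin{theorem}\label{th:main}
Let $\Pi$ be as in \eqref{eq:target} and satisfy Assumption~\ref{ass}. Given $S\ge1$ and $\epsilon\in(0,\frac12)$, one can output $S$ points whose joint law is within total variation $\epsilon$ of $\Pi^{\otimes S}$. The expected number of operations is $\Ot(N^{(11+\theta)/4})$ plus any one of the following:
\begin{enumerate}[label=(\roman*),nosep]
\item $\Ot\big(S\,Nn^{(1+\theta)/2}\big)$;
\item $\Ot\big((S+n^{k})\,Nn^{1/2+\delta}\big)$ for any fixed $\delta>0$, where $k$ and the implicit constant depend on $\delta$;
\item $\Ot\big(S\,(\nnz(A)+n^2)\big)$, where $\nnz(A)$ is the number of nonzero entries of $A$.
\end{enumerate}
Here $\Ot$ hides powers of $\log(NSLR/(r\epsilon))$.
\end{theorem}

\begin{corollary}[orthants and probit regression]\label{cor:probit}
For the density \eqref{eq:orthant}, $S$ draws jointly within total variation $\epsilon$ of i.i.d.\ cost $\Ot(N^{2.843}+SN^{1.686})$ expected operations. For fixed $\delta>0$ and $S\ge N^{k(\delta)}$, they cost $\Ot(SN^{3/2+\delta})$. The dependence on $\|\mu\|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ is polylogarithmic.

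The same bounds hold for a probit posterior with at most $N$ observations and $N$ coefficients, design matrix $Z$ and prior $\Normal(0,\Omega)$, with polylogarithmic dependence on $\|Z\Omega Z\tp\|$.
\end{corollary}

\subsection{Mixing from a Typical Start}

\begin{theorem}\label{th:mix}
Let $\Pi$ in \eqref{eq:target} be rounded, with $K$ bounded. Put $s_j=2^jc_0/\ell^2$ for $0\le j\le J$. Let $X_0\sim\Pi$, obtain $X_1$ by the kernel $\cT_J$, and obtain all later states by $\cT$. Then for $k\ge0$,
\[
\E\,\KL\big(\mathrm{Law}(X_{k+1}\mid X_0)\,\big\|\,\Pi\big)\le2\eta+\frac n2\log(1+3s_J)\,\exp\Big(-\frac{k}{7(J+1)}\Big).
\]
\end{theorem}

We will take $J=O(\ell)$, so $O(\ell^2)$ steps make the right side at most $3\eta$. The theorem rests on the following inequality.

\begin{theorem}\label{th:info}
Let $X$ be any logconcave random vector in $\R^n$ with $\Cov(X)\preceq3I$, and let $\ell\ge\log(2n/\eta)$. Let $U$ be any random variable, and let $Y_s=sX+B_s$ with $B$ independent of $(U,X)$. For $s\le c_0/\ell^2$,
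\[
\MI(U;Y_s)\le\tfrac12\,\MI(U;X)+\eta .
\]
\end{theorem}

This is an entropy contraction averaged over the conditional laws of $X$ given $U$, and the averaging is essential. Let $\nu$ be the exponential law on $\R_+$ and $\rho$ its translate by $a$. Then $\KL(\rho\|\nu)=a$, while the relative entropy of the two observations is $a-O_s(1)$. So no contraction holds uniformly over individual laws, even in dimension one.

\subsection{Practical Matters}

Our subroutines approximate ideal ones. Call an event \emph{negligible} if its probability is at most $\eta(NS\ell)^C$. We say that an ideal task \emph{can be done at cost $T$} if an algorithm can be coupled with it so that the two agree outside a negligible event, and the expected number of operations, counted outside that event, is at most $T$.

\begin{lemma}[per-step complexity]\label{lem:cost}
In the setting of Theorem~\ref{th:mix}, let $J=\lceil C\ell\rceil$ with $C$ large. Suppose we are given $S$ points, each with law $\Pi$ and possibly dependent. After $\Ot(N^{2+\theta})$ operations of preprocessing, applying $\cT$ or $\cT_J$ independently to each point can be done at any of the costs
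\[
\Ot\big((S+n)Nn^{(1+\theta)/2}\big),\qquad\Ot\big((S+n^{k})Nn^{1/2+\delta}\big),\qquad\Ot\big(S(\nnz(A)+n^2)\big).
\]
In the second bound $k=k(\delta)$. In the third, $A$ may be expressed in any known affine coordinates.
\end{lemma}

\begin{lemma}[initialization]\label{lem:init}
Suppose Assumption~\ref{ass} holds and $K\subseteq[-CR\ell,CR\ell]^n$. At cost $\Ot(N^{(11+\theta)/4})$ one can compute affine coordinates in which $\Pi$ is rounded, together with a point whose law given these coordinates is $\Pi$.
\end{lemma}

\subsection{Main Lemmas and Proof Outline}

The information that a chain retains about its start splits according to the precision at which it becomes visible in $Y_s$. Theorem~\ref{th:info} says that at most about half is visible at precision $s_0$. The kernel $\cT_J$ erases whatever is invisible at precision $s_J$. The part revealed between $s_j$ and $s_{j+1}$ is bounded by a Wasserstein distance, and by the next lemma a flight removes a constant fraction of it.

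\begin{lemma}[entropy dissipated by a flight]\label{lem:flight}
Let $\nu$ be $\Normal(z,I)$ truncated to a bounded polytope, and let $\KL(\rho\|\nu)<\infty$. If $\rho'$ is the law after one flight started from $\rho$, then
\[
\KL(\rho'\|\nu)\le\KL(\rho\|\nu)-\tfrac17W_2^2(\rho,\nu).
\]
\end{lemma}

We also need a standard stability estimate for the covariance under localization, in a two-sided and anisotropic form; compare \cite{KL25}.

\begin{lemma}[covariance stability]\label{lem:cov}
Let $X$ be isotropic and logconcave, $0\preceq P\preceq I$ and $\ell\ge\log(2n/\eta)$. Let $\Gamma_s$ be the covariance of $X$ given $sPX+P^{1/2}B_s$, and put $\tau=c_1/\ell^2$. With probability at least $1-\eta/n$, we have $\|\Gamma_s-I\|<\frac12$ for all $s\le\tau$.
\end{lemma}

The sampler computes one point $X_0\sim\Pi$ and starts all $S$ chains from it. Given $X_0$ the chains are independent, and each has mixed by Theorem~\ref{th:mix}. Without conditioning, each chain is stationary, which is all that the cost analysis needs.

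\section{Two Entropy Inequalities}\label{sec:ineq}

\subsection{Averaged Contraction for Logconcave Measures}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $\E_s$ be the conditional expectation given the observations up to $s$. Put $\mu_s=\E_sX$ and $\bar X=X-\mu_s$. The localization equations \cite{Eld13,KL25} are
\[
d\mu_s=\Gamma_sP^{1/2}dW_s,\qquad d\Gamma_s=\sum_kH_{k}\,dW_s^k-\Gamma_sP\Gamma_s\,ds,\qquad H_k=\E_s\big[(P^{1/2}\bar X)_k\,\bar X\bar X\tp\big],
\]
where $W$ is a Brownian motion in the filtration of the observations. Stop when $\|\Gamma_s-I\|$ reaches $\frac12$. Before that time, for a unit vector $u$ and a symmetric matrix $F$, Cauchy--Schwarz and Fact~\ref{fact:lc}(e) give
\[
\big(\E_s[(u\tp\bar X)\,\bar X\tp F\bar X]\big)^2\le\|\Gamma_s\|\Var_s(\bar X\tp F\bar X)\le C\log(2n)\|F\|_{\rm HS}^2 .
\]
Hence $\sum_k\|H_ku\|^2\le\|\E_s[(u\tp\bar X)\bar X\bar X\tp]\|_{\rm HS}^2\le C\log(2n)$, that is, $\sum_kH_k^2\preceq C\ell I$.

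By the matrix Freedman inequality for continuous martingales \cite{Tro11,BGM18}, the stopped martingale part reaches norm $\frac14$ by time $\tau$ with probability at most $2n\exp(-1/(C\ell\tau))$. For small $c_1$ this is at most $\eta/n$. The drift contributes at most $\frac94\tau<\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:info}]
In coordinates where $X$ is isotropic, the observation has precision matrix at most $3sI$. By data processing, it suffices to treat isotropic $X$ and $s\le\tau/8$. We may assume $\MI(U;X)<\infty$.

Let $(\cF_t)$ be the filtration of $(Y_t)$, with conditional mean $\mu_t$ and covariance $\Gamma_t$. Then $d\mu_t=\Gamma_t\,dW_t$ and $\mu_\infty=X$. Apply the I-MMSE identity \cite{GSV05} to both terms of $\MI(U;Y_s)=\MI(X;Y_s)-\MI(X;Y_s\mid U)$. This gives
\begin{equation}\label{eq:immse}
\MI(U;Y_s)=\frac12\int_0^s\E\big\|\E[X-\mu_t\mid U,\cF_t]\big\|^2dt .
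\end{equation}

Let $\zeta$ be the first time $t\le\tau$ with $\|\Gamma_t-I\|=\frac12$, and set $\zeta=\infty$ if there is none. Lemma~\ref{lem:cov} gives $\Prob(\zeta<\infty)\le\eta/n$. Since $\Gamma_t\preceq I/t$ always,
\[
\int_0^\zeta\|\Gamma_t\|^2dt\le\frac94\tau+\frac1\tau\le\frac2\tau .
\]
Split $X-\mu_t=Z_t+(X-\mu_{\zeta\vee t})$, where $Z_t=\mu_{\zeta\vee t}-\mu_t$. The second term is small:
\[
\E\|X-\mu_{\zeta\vee t}\|^2\le\E\|X-\mu_\zeta\|^2=\E\big[\mathbf 1_{\zeta<\infty}\Tr\Gamma_\zeta\big]\le2\eta .
\]

The first term has bounded quadratic variation, so $\E[e^{u\tp Z_t}\mid\cF_t]\le e^{\|u\|^2/\tau}$ for all $u$. The variational formula for relative entropy, optimized over $u$, yields
\[
\big\|\E[Z_t\mid U,\cF_t]\big\|^2\le\frac4\tau\KL\big(\mathrm{Law}(Z_t\mid U,\cF_t)\,\big\|\,\mathrm{Law}(Z_t\mid\cF_t)\big).
\]
The expectation of this relative entropy is $\MI(U;Z_t\mid\cF_t)\le\MI(U;\cF_\infty)\le\MI(U;X)$. The integrand in \eqref{eq:immse} is therefore at most $\frac8\tau\MI(U;X)+4\eta$, and $s\le\tau/8$ finishes the proof.
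\end{proof}

\subsection{Dissipation along the Reflected Flow}

\begin{proof}[Proof of Lemma~\ref{lem:flight}]
Let $\gamma=\Normal(0,I)$ and $H=\KL(\rho\|\nu)$. Start the flow $(x_t,v_t)_{t\in\R}$ from $\rho\otimes\gamma$, and let $\rho_t$ be the law of $x_t$. The flow is invertible and preserves $\nu\otimes\gamma$. By the chain rule,
\begin{equation}\label{eq:split}
H=\KL(\rho_t\|\nu)+\Delta(t),\qquad\Delta(t):=\E\,\KL\big(\mathrm{Law}(v_t\mid x_t)\,\|\,\gamma\big).
\end{equation}
Put $w(t)=\frac12W_2^2(\rho_t,\nu)$. This function is continuous, and it is even by time reversal.

Fix $t$ and couple $x_t$ optimally with $x'\sim\nu$. Given $x_t$, and conditionally independently of $x'$, couple $v_t$ optimally with $v'\sim\gamma$. Then $v'$ is independent of $(x_t,x')$, so $(x',v')\sim\nu\otimes\gamma$. Fact~\ref{fact:lc}(d) gives $\E\|v_t-v'\|^2\le2\Delta(t)$.

Run the flow $(x'_h,v'_h)$ from $(x',v')$ and set $D(h)=\frac12\|x_{t+h}-x'_h\|^2$. Between reflections,
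\[
D''(h)=\|v_{t+h}-v'_h\|^2-2D(h).
\]
When the first particle reflects at constraint $i$, its velocity gains a positive multiple of $a_i$. At that moment $a_i\tp(x_{t+h}-x'_h)\le0$, because $x'_h$ satisfies the constraint. So $D'$ can only jump downward. The same holds when the second particle reflects. Hence
\[
D(h)+D(-h)-2D(0)\le\int_{-h}^h(h-|u|)\big(\|v_{t+u}-v'_u\|^2-2D(u)\big)\,du .
\]
Almost surely neither particle reflects at $u=0$. The last factor is dominated by a multiple of the two conserved energies, which are integrable. Also $\E D(0)=w(t)$ and $\E D(\pm h)\ge w(t\pm h)$. By dominated convergence,
\begin{equation}\label{eq:second}
\limsup_{h\downarrow0}\frac{w(t+h)+w(t-h)-2w(t)}{h^2}\le2\Delta(t)-2w(t)\qquad\text{for every }t.
\end{equation}

The right side is at most $2H$. By Schwarz's theorem on symmetric second derivatives, $w(t)-Ht^2$ is concave. Thus $w''$ is a measure with nonpositive singular part, and \eqref{eq:second} bounds its density. So $w''+2w\le2\Delta$ as measures.

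Test this inequality against $\psi(t)=|\sin(\sqrt2t)|\,\mathbf 1_{|t|\le T_*}$, which satisfies
\[
\psi''+2\psi=2\sqrt2\,\delta_0+\sqrt2\,\delta_{T_*}+\sqrt2\,\delta_{-T_*}.
\]
Since $w\ge0$ and $\Delta$ is even, we get $2\sqrt2\,w(0)\le4\int_0^{T_*}\Delta$. Equivalently,
\[
\frac1{T_*}\int_0^{T_*}\Delta(t)\,dt\ge\frac{W_2^2(\rho,\nu)}{2\pi}.
\]
The law $\rho'$ is the average of $\rho_t$ over $[0,T_*]$. Convexity of relative entropy, \eqref{eq:split} and $2\pi<7$ give the claim.
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Mixing}

For a law $\rho$, let $h_\rho(s)$ be the relative entropy of the law of $Y_s$ under $X\sim\rho$ with respect to its law under $X\sim\Pi$.

\begin{lemma}\label{lem:step}
Let $K$ be bounded, let $Q\succeq\lambda I$ with $\lambda\ge0$, and suppose $s_{j+1}-s_j\le\lambda+s_j$ for all $j<J$. If $H=\KL(\rho\|\Pi)<\infty$, then
\[
\KL(\rho\cT\|\Pi)\le H-\frac{2}{7(J+1)}\big(H-h_\rho(s_0)\big).
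\]
\end{lemma}

\begin{proof}
All expectations below are over $Y=Y_s$ generated from $\rho$. The chain rule gives
\begin{equation}\label{eq:chain}
H=h_\rho(s)+\E\,\KL(\rho_{s,Y}\|\Pi_{s,Y}).
\end{equation}
Given $X$ and $Y_s$, the increment $Y_{s'}-Y_s$ has law $\Normal((s'-s)X,(s'-s)I)$. Couple $\rho_{s,Y}$ and $\Pi_{s,Y}$ optimally and use joint convexity of relative entropy. This gives
\begin{equation}\label{eq:incr}
h_\rho(s')-h_\rho(s)\le\frac{s'-s}2\,\E\,W_2^2(\rho_{s,Y},\Pi_{s,Y}).
\end{equation}

Fix $j<J$, and apply Lemma~\ref{lem:flight} given $Y$ in the coordinates $M^{1/2}x$. Since $M\succeq(\lambda+s_j)I$, data processing together with \eqref{eq:chain} and \eqref{eq:incr} gives
\[
\KL(\rho\cT_j\|\Pi)\le H-\frac{\lambda+s_j}7\,\E\,W_2^2(\rho_{s_j,Y},\Pi_{s_j,Y})\le H-\frac27\big(h_\rho(s_{j+1})-h_\rho(s_j)\big).
\]
The kernel $\cT_J$ samples $\Pi_{s_J,Y}$ exactly, so $\KL(\rho\cT_J\|\Pi)\le h_\rho(s_J)\le H-\frac27(H-h_\rho(s_J))$. Average these $J+1$ bounds. The differences telescope.
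\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mix}]
Every $X_k$ has law $\Pi$, so the left side of the theorem is $\MI_{k+1}$, where $\MI_k=\MI(X_0;X_k)$. By data processing and the Gaussian channel capacity bound,
\[
\MI_1\le\MI(X_0;Y_{s_J})\le\tfrac n2\log(1+3s_J).
\]
For $k\ge1$, apply Lemma~\ref{lem:step} with $\lambda=0$ to $\rho=\mathrm{Law}(X_k\mid X_0)$, and average over $X_0$. The average of $h_\rho(s_0)$ is $\MI(X_0;s_0X_k+B_{s_0})$. By Theorem~\ref{th:info} it is at most $\frac12\MI_k+\eta$. Therefore
\[
\MI_{k+1}-2\eta\le\Big(1-\frac1{7(J+1)}\Big)(\MI_k-2\eta),
\]
and the theorem follows by induction.
\end{proof}

\subsection{Total Cost}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Intersect $K$ with the open cube $(-CR\ell,CR\ell)^n$. This adds $2n$ constraints, and by Fact~\ref{fact:lc}(b) it changes $\Pi^{\otimes S}$ by at most $S\eta$ in total variation. Assumption~\ref{ass} persists up to constant factors. From now on $\Pi$ denotes the restricted law.

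Use Lemma~\ref{lem:init} to round $\Pi$ and to obtain $X_0\sim\Pi$. From $X_0$, run $S$ conditionally independent copies of the chain in Theorem~\ref{th:mix}, with $J=\lceil C\ell\rceil$, for $O(\ell^2)$ steps. In the ideal process, convexity and additivity of relative entropy show that the joint law of the endpoints has relative entropy at most $3S\eta$ with respect to $\Pi^{\otimes S}$. Pinsker's inequality bounds the total variation by $\sqrt{3S\eta/2}$.

At every step each chain has law $\Pi$, so Lemma~\ref{lem:cost} applies. The tables and the term $n\cdot Nn^{(1+\theta)/2}$ are dominated by the initialization. Thus the ideal process can be done at the cost $T$ claimed in the theorem.

It remains to control the running time on the negligible failure event. For our choice of $\eta$, its probability plus the two errors above is at most $\epsilon/2$. Halt after $2T/\epsilon$ operations with an arbitrary output. By Markov's inequality this adds at most $\epsilon/2$ to the error. The expected number of operations is then at most $T+(\epsilon/2)(2T/\epsilon)=2T$.
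\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:probit}]
The orthant contains the ball of radius $\frac12$ around $(1,\dots,1)$. Integration by parts gives $\E[(X-\mu)\tp\Sigma^{-1}X]=N$, which bounds $\E\|X\|^2$ polynomially in the stated parameters. So Assumption~\ref{ass} holds, and we apply Theorem~\ref{th:main} with $\theta=0.372$.

For probit regression, multiply each row of $Z$ by the sign of its response. The latent vector $x=Z\beta+\xi$, with $\xi\sim\Normal(0,I)$, then has posterior \eqref{eq:orthant} with $\mu=0$ and $\Sigma=I+Z\Omega Z\tp\succeq I$. Given $x$, the vector $\beta$ is Gaussian with mean $\Omega Z\tp\Sigma^{-1}x$ and a covariance that does not depend on $x$. Converting all $S$ draws takes one factorization and two batched matrix products, which fit in the stated bounds.
\end{proof}

\section{Discussions}\label{sec:disc}

We do not know whether the exponent $3/2$ is optimal. An untruncated Gaussian costs $N^{1+\delta}$ per draw in large batches, and our result falls short of this by a factor $\sqrt N$. That factor arises in Appendix~\ref{app:cost}, where deferring reflections is balanced against inspecting constraints. The initialization bound has not been optimized.

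The bounds count real operations, and we have not analyzed finite precision. The subquadratic bounds depend on fast matrix multiplication, and the degree $k(\delta)$ grows quickly as $\delta$ decreases. With schoolbook multiplication, Theorem~\ref{th:main} gives $\Ot(N^3+SNn)$.

Finally, Theorem~\ref{th:info} holds for every logconcave measure, but our implementation needs a quadratic potential so that flights have a closed form. It would be interesting to extend it to the general smooth potentials of \cite{JC24}.

\appendix

\section{Per-step Complexity}\label{app:cost}

Throughout the appendices $K$ is bounded. We write $d_i(x)=a_i\tp x-b_i$.

\subsection{Geometric Estimates}

\begin{lemma}\label{lem:ball}
Let $\nu$ be a logconcave law on $K$ with mean $\mu$ and $\Cov(\nu)\succeq\frac13I$. Then $\ball(\mu,\frac1{20})\subseteq K$. On this ball, every convex $g:K\to\R_+$ satisfies $g\le4\,\E_\nu g$.
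\end{lemma}

\begin{proof}
Let $x$ be in the ball. By Fact~\ref{fact:lc}(a), every halfspace with $x$ on its boundary has mass at least $1/e-\sqrt3/20>\frac14$. Hence $x$ cannot be separated from $K$. A subgradient of $g$ at $x$ gives such a halfspace on which $g\ge g(x)$.
\end{proof}

\begin{lemma}\label{lem:surface}
Suppose $\ball(0,\varrho)\subseteq K$ and $f(0)\le\inf_Kf+H$. Then
\[
\E_\Pi[X\tp\nabla f(X)]\le n,\qquad\int_{\partial K}p\,d\sigma\le\frac{n+H}\varrho .
\]
Moreover, if $\cT_J$ is applied to $X\sim\Pi$, its first Gaussian draw misses $K$ with probability at most $2\sqrt{(n+H)\chi/\varrho}$, where $\chi=\E\|\nabla f(X)\|/s_J+2\sqrt{n/s_J}$.
\end{lemma}

\begin{proof}
The divergence theorem gives
\[
\E[X\tp\nabla f(X)]+\int_{\partial K}(-e(x)\tp x)\,p\,d\sigma=n .
\]
Here $-e(x)\tp x\ge\varrho$, and $x\tp\nabla f(x)\ge f(x)-f(0)\ge-H$. This proves the first two claims.

By convexity, $\Pi((1-u)K)\ge(1-u)^ne^{-uH}\ge1-(n+H)u$ for $u\in[0,1]$. So $X$ is within distance $t$ of $\partial K$ with probability at most $(n+H)t/\varrho$. The first draw is
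\[
X+M^{-1}\big(\sqrt{s_J}\,\xi-\nabla f(X)\big)+M^{-1/2}\xi',
\]
with $\xi,\xi'$ standard Gaussian. Its expected distance from $X$ is at most $\chi$. The failure probability is thus at most $(n+H)t/\varrho+\chi/t$, and we optimize $t$.
\end{proof}

\subsection{Statistics of a Stationary Flight}

For the rest of this appendix $\Pi$ is rounded. In the analysis only, we translate its mean to $0$. Lemma~\ref{lem:ball} and Fact~\ref{fact:lc}(c,d) give
\begin{equation}\label{eq:rounded}
\ball(0,\tfrac1{20})\subseteq K,\qquad f(0)\le\inf_Kf+n,\qquad\|\nabla f(0)\|\le80n,\qquad Q\preceq3I .
\end{equation}
Let $r_i(x)=d_i(x)/d_i(0)$ be the relative slack. By Fact~\ref{fact:lc}(a),
\begin{equation}\label{eq:small}
\Pi(r_i\le u)\le Cu\qquad(u>0).
\end{equation}

\begin{lemma}\label{lem:stats}
Draw $x_0\sim\Pi$, then $y$ and $v_0$ as in Algorithm~1 at a precision $s\ge c_0/\ell^2$. Run the flow for the full time $T_*$. There are $\Lambda=\Ot(n)$ and $V=\Ot(1)$ such that:
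\begin{enumerate}[label=(\alph*),nosep]
\item The number of reflections has mean at most $\Lambda$. For $u\ge1$, it exceeds $u\Lambda$ with probability at most $\eta+u^{-3}$.
\item With probability at least $1-\eta$, we have $|a_i\tp v_t|\le V\|a_i\|_{M^{-1}}$ for all $i$ and $t$.
\item For each $i$, we have $\E\int_0^{T_*}dt/\max\{r_i(x_t),1/n\}=\Ot(1)$, and the expected number of reflections at points with $r_i\le1/n$ is $\Ot(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At each fixed time, $x_t\sim\Pi$, $\xi_t:=y-sx_t\sim\Normal(0,sI)$ and $v_t\sim\Normal(0,M^{-1})$ are independent. Between reflections, $M\dot v_t=\xi_t-\nabla f(x_t)$. The density of $\Pi_{s,y}$ averages to $p$, so the formula of Fact~\ref{fact:flow} holds with $p$ after averaging over $y$. Note also that $\|e\|_{M^{-1}}\le s^{-1/2}=\Ot(1)$ for every unit vector $e$.

\emph{(a)} The mean is $\Ot(n)$ by Fact~\ref{fact:flow} and Lemma~\ref{lem:surface}. Define the \emph{strength} of a reflection as $\iota=e\tp v^+/\|e\|_{M^{-1}}$. Under the measure in Fact~\ref{fact:flow} it has the Rayleigh density $\iota\, e^{-\iota^2/2}$.

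Let $F_t=x_t\tp Mv_t$. A reflection changes $F$ by $2\iota\,e\tp x/\|e\|_{M^{-1}}\le-\iota\sqrt s/10$. Between reflections,
\[
\dot F_t=\|v_t\|_M^2+x_t\tp\xi_t-x_t\tp\nabla f(x_t)\le\|v_t\|_M^2+x_t\tp\xi_t+n .
\]
Hence
\[
\frac{\sqrt s}{10}\sum\iota\le|F_0|+|F_{T_*}|+\int_0^{T_*}\big(\|v_t\|_M^2+|x_t\tp\xi_t|+n\big)\,dt .
\]
Use stationarity, $M\preceq(3+s)I$, Fact~\ref{fact:lc}(b) and Minkowski's inequality. They bound the $L^k$ norm of the right side by $Ck^2n\sqrt{1+s}$ for $k\ge2$. Taking $k$ of order $\ell$, we can choose $\Lambda=\Ot(n)$, larger than the mean number of reflections, so that $\sum\iota\le\Lambda/2$ with probability at least $1-\eta$.

On that event at most $u\Lambda/2$ reflections have strength at least $1/u$. The expected number of weaker ones is at most $\Lambda/(2u^2)$. By Markov's inequality they number more than $u\Lambda/2$ with probability at most $u^{-3}$.

\emph{(b)} Fix $i$ and let $g_t=a_i\tp v_t/\|a_i\|_{M^{-1}}$, which is standard normal at each fixed time. If $|g_t|$ ever exceeds $u+1$, then one of three things happens:
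\begin{itemize}[nosep]
\item $|g_0|>u$;
\item $|g|>u$ just after some reflection;
\item $\int\mathbf 1_{|g_t|>u}\,|\dot g_t|\,dt\ge1$, where the derivative is taken between reflections.
\end{itemize}
The first has probability at most $2e^{-u^2/2}$. By Fact~\ref{fact:flow} and Cauchy--Schwarz, the second has probability at most $\Ot(n)e^{-u^2/4}$. For the third, $|\dot g_t|\le s^{-1/2}(\|\xi_t\|+\|\nabla f(x_t)\|)$. This bound is independent of $g_t$, and its mean is $\Ot(n)$ by \eqref{eq:rounded}. So the third event has probability at most $\Ot(n)e^{-u^2/2}$. Take $u=C\sqrt\ell$ and a union bound over $i$.

\emph{(c)} The first claim follows from \eqref{eq:small} and stationarity. For the second, let $E=\partial K\cap\{r_i\le1/n\}$. By Fact~\ref{fact:flow} it suffices to show $\int_Ep\,d\sigma\le C$.

The map $(x,u)\mapsto(1-u)x$ is injective on $E\times[0,\frac1{2n}]$, with Jacobian $(1-u)^{n-1}|e(x)\tp x|\ge\frac1{40}$. By convexity and \eqref{eq:rounded}, $p((1-u)x)\ge e^{-1/2}p(x)$. The image lies in $\{r_i\le\frac3{2n}\}$. Thus \eqref{eq:small} gives $\frac1n\int_Ep\,d\sigma\le C/n$.
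\end{proof}

\subsection{Deferred and Batched Updates}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
For each of the $J+1$ matrices $M$, tabulate $M^{-1}$, a Cholesky factor of it, $M^{-1}A\tp$ and $G=AM^{-1}A\tp$. This takes $\Ot(N^{2+\theta})$ operations. We process together the chains that chose the same scale, which loses at most a factor $J+1$.

At scale $J$ we keep the first Gaussian draw. It lies in $K$ except with probability $\eta$, by Lemma~\ref{lem:surface} and \eqref{eq:rounded}. We now describe a flight at another scale.

\paragraph{Deferred reflections} Between reflections, $x_t=z+\alpha\cos t+\beta\sin t$. A reflection at constraint $i'$ at time $t'$ adds $\kappa M^{-1}a_{i'}$ to the velocity, where $\kappa=-2a_{i'}\tp v/G_{i'i'}$. Equivalently,
\[
\alpha\leftarrow\alpha-\kappa\sin(t')\,M^{-1}a_{i'},\qquad\beta\leftarrow\beta+\kappa\cos(t')\,M^{-1}a_{i'} .
\]
We do not perform this update at once. We store $Az$ and old values of $\alpha,\beta,A\alpha,A\beta$, and append $(i',t',\kappa)$ to a buffer. When the buffer holds $q$ entries we \emph{flush} it, bringing the stored vectors up to date. A flush consists of $O(1)$ products of a fixed matrix with a vector. So do the start and the end of a step.

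To \emph{inspect} constraint $i$, we compute the current values of $a_i\tp\alpha$ and $a_i\tp\beta$ from the stored values, the buffer and row $i$ of $G$. This takes $O(q)$ operations. It determines $d_i$ along the current arc, and hence the next time at which this arc would cross constraint $i$.

\paragraph{Certificates} A certificate for constraint $i$, issued at time $t$, expires at time
\[
t+\frac{d_i(x_t)}{2V\sqrt{G_{ii}}}.
\]
On the event of Lemma~\ref{lem:stats}(b), the slack stays between $\frac12d_i(x_t)$ and $\frac32d_i(x_t)$ until expiry, whatever reflections occur. We issue all certificates at time $0$ and keep them in a priority queue.

To find the next reflection, set $t^\dagger$ to the end time of the flight. While the earliest expiry is at most $t^\dagger$, remove that certificate, inspect its constraint, and lower $t^\dagger$ to the crossing time if this is smaller. Then advance to $t^\dagger$, reflect if the flight has not ended, and reissue all the removed certificates.

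On the event of Lemma~\ref{lem:stats}(b), the certificate of the constraint that is really hit next has expired by the time of that hit. So the procedure is exact, and it removes only certificates that have expired by then.

The removed certificates of constraint $i$ therefore cover time intervals with disjoint interiors. One issued at $r_i\ge1/n$ contributes at least
\[
\frac{d_i(0)}{3V\sqrt{G_{ii}}}\ge\frac{\sqrt s}{60V}
\]
to the integral in Lemma~\ref{lem:stats}(c). Any other was issued at time $0$ or at a reflection with $r_i\le1/n$. Hence each constraint is inspected $\Ot(1)$ times in expectation. All inspections and queue operations together cost $\Ot(SNq)$.

\paragraph{Batching} The chains advance in rounds. In a round, each unfinished chain runs until its buffer is full or its flight ends. Then all these chains are flushed together by matrix multiplication. We declare failure if a flight has more than $\eta^{-1/3}\Lambda$ reflections, which is negligible by Lemma~\ref{lem:stats}(a). So there are at most $(N/\eta)^C$ rounds.

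Let $S_h$ be the number of chains in round $h$. For $q\le n$, Lemma~\ref{lem:stats}(a) gives
\begin{equation}\label{eq:live}
\E S_h\le S\min\{1,(h_0/h)^3\}\qquad\text{with}\quad h_0=\Ot(n/q).
\end{equation}
This uses only the marginal law of each chain.

Splitting into square blocks shows that a round with $S_h$ chains costs $O(NnS_h^\theta+Nn^\theta S_h)$. Since $3\theta\ge1$, Jensen's inequality and \eqref{eq:live} bound the expected total by
\[
\Ot\big(h_0N(nS^\theta+n^\theta S)\big)=\Ot\big((S+n)Nn^{1+\theta}/q\big).
\]
The choice $q=\lceil n^{(1+\theta)/2}\rceil$ proves the first bound.

For the second bound we may assume $\delta\le\frac12$. Lotti and Romani \cite{LR83} show that for each $\delta>0$ there is $k'$ such that an $n\times n$ matrix can be multiplied by an $n\times n^{k'}$ matrix in $O(n^{k'+1+2\delta})$ operations. A nonempty round then costs $O(Nn^{2\delta}(S_h+n^{k'}))$. By \eqref{eq:live}, the expected number of nonempty rounds is $O(h_0S^{1/3})$. Also $S^{1/3}n^{k'}\le S+n^{3k'/2}$. Take $q=\lceil n^{1/2+\delta}\rceil$ and $k=3k'/2$.

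For the third bound we use no buffer. Keep $z,\alpha,\beta$ and the tabulated update vectors in the coordinates in which $A$ is sparse. A reflection costs $O(n)$, and an inspection of constraint $i$ costs $O(\nnz(a_i))$. Starting and ending a step cost $\Ot(n^2+\nnz(A))$.
\end{proof}

\section{Initialization}\label{app:init}

All laws in this appendix have the form \eqref{eq:target}. We call an affine coordinate system \emph{accurate} for $\nu$ if in it $\|\E_\nu X\|\le\frac1{40}$ and $0.9I\preceq\Cov(\nu)\preceq1.1I$.

We obtain accurate coordinates in two ways. The empirical mean and covariance of $\Ot(n)$ i.i.d.\ draws provide them with probability at least $1-\eta$; this is the standard consequence of Fact~\ref{fact:lc}(b) and matrix concentration \cite{Rud99,Tro11}. Also, if $\nu$ is a Gaussian conditioned on an event of probability at least $1-\eta$, then the standard coordinates of that Gaussian are accurate. Indeed, the first two moments in each direction change by $O(\sqrt\eta)$.

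\subsection{One Sample by Gaussian Cooling}

\begin{lemma}\label{lem:cool}
Let $\nu\propto\mathbf 1_Ke^{-f}$. Suppose $\ball(0,\frac1{40})\subseteq K$ and $f\le\inf_Kf+H$ on this ball, where $H=Cn\ell$. Suppose $\E_\nu\|X\|^2\le D^2$ for a known $D\in[1,(N\ell)^C]$. Then a draw from $\nu$ can be made at cost $\Ot(N^{2+\theta}+Nn(\sqrt n+D))$.
\end{lemma}

\begin{proof}
Let $\nu_\lambda\propto e^{-\lambda\|x\|^2/2}\nu$. The hypothesis gives $\|Q\|,\|c\|\le CH$. So for $\lambda$ a large polynomial in $N/\eta$, the untruncated Gaussian lies in $K$ except with probability $\eta$. We start there and lower $\lambda$ to $(D\ell)^{-2}$.

\emph{Step sizes.} The second moment of $\nu_\lambda$ decreases in $\lambda$. Lemma~\ref{lem:surface} and $x\tp\nabla f(x)\ge-H$ give $\lambda\E_{\nu_\lambda}\|X\|^2\le n+H$. Put $v_\lambda=\min\{\lambda D^2,n+H\}$ and $\phi(x)=\lambda\|x\|^2/2$. Fact~\ref{fact:lc}(d) shows that $\Var_{\nu_{\tilde\lambda}}\phi\le Cv_\lambda$ for all $\tilde\lambda\in[\lambda/2,3\lambda/2]$. These variances are the second derivatives of the cumulant generating function of $\phi$ under $\nu_\lambda$. Hence
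\[
\log\E_{\nu_\lambda}e^{u(\phi-\E\phi)}\le Cv_\lambda u^2\qquad(|u|\le\tfrac12).
\]
Let $\lambda'=(1-u_0)\lambda$ with $u_0=c_2/(\ell\sqrt{1+v_\lambda})$ and $c_2$ small. Then
\[
\log\frac{d\nu_\lambda}{d\nu_{\lambda'}}=-u_0(\phi-\E\phi)+\log\E_{\nu_\lambda}e^{u_0(\phi-\E\phi)}.
\]
Chernoff's bound with $u=-\ell u_0$ shows that this is at most $2$ outside an event of $\nu_\lambda$-probability $\eta$. So $\nu_\lambda$ is within total variation $\eta$ of a law $\rho\le C\nu_{\lambda'}$.

\emph{Mixing.} Run Algorithm~1 for $\nu_{\lambda'}$ from $\rho$. Choose the numbers $\lambda'+s_j$ to be consecutive integer powers of $\frac32$, beginning with the first that is at least $\lambda'$ and ending at a large polynomial in $N/\eta$. Then $s_0\le\lambda'/2$. For every law $\tilde\rho$, inequality \eqref{eq:incr} with $s=0$ and Fact~\ref{fact:lc}(d) give
\[
h_{\tilde\rho}(s_0)\le\tfrac{s_0}2W_2^2(\tilde\rho,\nu_{\lambda'})\le\tfrac12\KL(\tilde\rho\|\nu_{\lambda'}).
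\]
By Lemma~\ref{lem:step}, $O(\ell^2)$ steps reach total variation $\eta$. Only $O(\ell)$ different matrices $M$ occur during the whole cooling, and we tabulate them as before.

\emph{Cost.} The law of the chain stays below $C\nu_{\lambda'}$. By Lemma~\ref{lem:surface}, the last scale succeeds on its first draw outside a negligible event. By the same lemma and Fact~\ref{fact:flow}, a flight has $\Ot(n/\sqrt\lambda)$ reflections in expectation. We simulate each reflection directly, in $O(N)$ operations, using the tables. One halving of $\lambda$ therefore costs
\[
\Ot\Big(\sqrt{1+v_\lambda}\cdot Nn\,(1+\lambda^{-1/2})\Big)=\Ot\big(Nn(\sqrt n+D)\big),
\]
and there are $O(\ell)$ halvings.

\emph{Removing the last factor.} Under $\nu$, we have $\|X\|\le D':=CD\ell$ except with probability $\eta$. At $\lambda=(D\ell)^{-2}$, accept the point $x$ with probability $\mathbf 1_{\|x\|\le D'}\exp(\lambda(\|x\|^2-D'^2)/2)$. An accepted point has law $\nu$ conditioned on $\|X\|\le D'$. The acceptance probability is bounded below by a constant, so $O(\ell)$ repetitions suffice.
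\end{proof}

\subsection{Rounding by Reversed Localization}

\begin{lemma}\label{lem:round}
Under the hypotheses of Lemma~\ref{lem:cool}, accurate coordinates for $\nu$ can be found at cost $\Ot(N^2D+N^{(5+\theta)/2})$.
\end{lemma}

\begin{proof}
Draw $X\sim\nu$ by Lemma~\ref{lem:cool}. With $\tau$ as in Lemma~\ref{lem:cov}, generate $Y_t=tX+B_t$ at the times
\[
t_0=0,\qquad t_1=\tau/D^2,\qquad t_{j+1}=(1+\tau)t_j\quad(j\ge1),
\]
up to a large polynomial in $N/\eta$. There are $\Ot(1)$ such times. Let $\nu_j=\nu_{t_j,Y_{t_j}}$.

By Lemma~\ref{lem:surface} and Markov's inequality, outside a negligible event the last $\nu_j$ is a known Gaussian conditioned on an event of probability at least $1-\eta$. So we have accurate coordinates for it. We now pass from $\nu_{j+1}$ to $\nu_j$, ending at $\nu_0=\nu$.

Let $\mu_j$ and $\Gamma_j$ be the mean and covariance of $\nu_j$. Let $g_j$ be its potential, normalized to have infimum $0$ on $K$. Conditionally on $Y_{t_j}$, the following hold outside a negligible event.
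\begin{itemize}[nosep]
\item We have $\frac12\Gamma_j\preceq\Gamma_{j+1}\preceq\frac32\Gamma_j$. This is Lemma~\ref{lem:cov} in the isotropic coordinates of $\nu_j$, since $(t_{j+1}-t_j)\Gamma_j\preceq\tau I$.
\item We have $\E_{\nu_{j+1}}g_j\le2n+2\ell$ and $\|\mu_{j+1}-\mu_j\|_{\Gamma_j^{-1}}\le C\ell\sqrt n$. The measures $\nu_{j+1}$ average to $\nu_j$, so these follow from Fact~\ref{fact:lc}(b,c) and the inequalities of Jensen and Markov.
\end{itemize}

Work in coordinates accurate for $\nu_{j+1}$. By the first item, $\nu_j$ is rounded. By the second item and Lemma~\ref{lem:ball}, applied to $\nu_{j+1}$ and $g_j$, the law $\nu_j$ satisfies the hypotheses of Lemma~\ref{lem:cool} with $D=C\ell\sqrt n$.

Use that lemma, with fresh randomness, to draw a point from $\nu_j$. From this point, Theorem~\ref{th:mix} and Lemma~\ref{lem:cost}, used with $\eta^2$ in place of $\eta$, produce $\Ot(n)$ i.i.d.\ draws from $\nu_j$ up to a negligible event. These give accurate coordinates for $\nu_j$. The stage costs $\Ot(N^{(5+\theta)/2})$.
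\end{proof}

\subsection{The Outer Schedule}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $\gamma=\frac14N^{(\theta-1)/4}$. We use the following sequence of potentials on $K$.
\begin{enumerate}[nosep]
\item Begin with $a\|x\|^2$, where $a=Cn\ell/r^2$. The untruncated Gaussian lies in $K$ except with probability $\eta$, so accurate coordinates are known.
\item Multiply $a$ by $1-\gamma$ until the potential varies by at most $1$ on $K$.
\item Switch to $af$, with $a\le1$ so small that this potential also varies by at most $1$ on $K$.
\item Raise $a$ to $1$ by factors of at most $1+\gamma$.
\end{enumerate}
By Assumption~\ref{ass} and the bound on $K$, the sequence can be chosen with $\Ot(1/\gamma)$ terms.

Let $\nu$ and $\nu'$ be consecutive laws, with potentials $ag$ and $a'g$, and put $\mathcal Z(a)=\int_Ke^{-ag}$. The function $a^n\mathcal Z(a)$ is logconcave \cite{LV06}. Since $|a-a'|\le2\gamma a'$,
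\[
\int\Big(\frac{d\nu'}{d\nu}\Big)^2d\nu=\frac{\mathcal Z(2a'-a)\,\mathcal Z(a)}{\mathcal Z(a')^2}\le(1-4\gamma^2)^{-n}\le e^{8\gamma^2n}.
\]
At the switch, the same integral is at most $e^2$. In coordinates accurate for $\nu$, Cauchy--Schwarz and Paouris's inequality give
\[
\nu'(\|X\|\ge t)\le\exp(1+4\gamma^2n-t/C)\qquad(t\ge C\sqrt n).
\]
Therefore $\E_{\nu'}\|X\|^2\le D^2$ with $D=C(\sqrt n+\gamma^2n)\le CN^{(1+\theta)/2}$.

By Fact~\ref{fact:lc}(c), the potential of $\nu'$ exceeds its infimum by at most $2n$ on average under $\nu$. Lemma~\ref{lem:ball} then supplies the remaining hypotheses of Lemma~\ref{lem:cool}. So Lemma~\ref{lem:round} finds accurate coordinates for $\nu'$ at cost $\Ot(N^{(5+\theta)/2})$. Summing over the sequence gives
\[
\Ot\big(N^{(5+\theta)/2}\cdot N^{(1-\theta)/4}\big)=\Ot\big(N^{(11+\theta)/4}\big).
\]
The last law is $\Pi$. One more call to Lemma~\ref{lem:cool}, in its accurate coordinates and with fresh randomness, returns the required point.
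\end{proof}

\end{document}
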